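\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\veps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Po}{\mathrm{Po}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{The Complexity of Tight Differential Privacy \\ for Discrete-Valued Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to compute the tight $\delta(\veps)$ of $k$ compositions of a discrete-valued mechanism to error $\eta$. Existing accountants need time polynomial in $k$ or in $1/\eta$. We show that the cost is governed by one number $d$, which roughly counts the outputs whose expected number of appearances is near one on a logarithmic scale. For a mechanism with $m$ outputs we give a deterministic accountant, based on lattice reduction, that runs in time $(m\log(k/\eta))^{O(d+1)}$ on inputs of moderate bit length. Conversely, for every output distribution there is a neighbouring distribution for which accounting solves gap satisfiability with $\Omega(d)$ variables. Under the Gap Exponential Time Hypothesis this determines the exponent up to a logarithmic factor. As consequences, tight accounting takes time $\poly(\log k,\log(1/\eta))$ for any fixed number of outputs, and on large alphabets the exponent of $1/\eta$ tends to zero as all outputs become frequent. For the subsampled binomial mechanism with $n\le k^{1/10}$ trials, error $k^{-C}$ takes time $\poly(n)\,k^{o(1)}$ for every constant $C$.
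\end{abstract}

\section{Introduction}

Algorithms that satisfy differential privacy (DP)~\citep{dwork2006} often call one simple mechanism a great many times. Since the moments accountant~\citep{abadi2016}, their guarantees have usually been computed numerically. The privacy loss distribution (PLD)~\citep{sommer2019} describes the tight guarantee exactly, and \citet{koskela2020} evaluated it with the fast Fourier transform (FFT). \citet{koskela2021} extended this method to discrete-valued mechanisms, such as the binomial mechanism~\citep{agarwal2018}, and obtained strict lower and upper bounds.

Later work reduced the dependence on the number $k$ of compositions. For broad classes of mechanisms, \citet{gopi2021} reached time $\widetilde O(\sqrt k/\eta)$ and \citet{ghazi2022} reached $\widetilde O(\mathrm{polylog}(k)/\eta)$, where $\eta$ bounds the errors in $\veps$ and $\delta$. \citet{doroshenko2022} improved the discretisation. All these methods use a grid and pay a fixed power of $1/\eta$, while summing over the output counts costs a power of $k$. To our knowledge, no method polylogarithmic in both was known, even for three outputs. On the other side, \citet{murtagh2016} proved that exact accounting is \#P-complete for a list of \emph{different} mechanisms. We ask how hard the problem of \citet{koskela2021} really is.

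One can avoid the grid by integrating the characteristic function of the PLD~\citep{zhu2022}, or by expanding the integral around a saddle point~\citep{alghamdi2023}. For a finite mechanism, however, the modulus of the characteristic function returns arbitrarily close to one infinitely often. These resonances are the reason why Edgeworth expansions break down for discrete variables~\citep{goetze2021,dolgopyat2023}. \citet{su2026} reach very high accuracy for discrete Gaussian mechanisms by combining quadrature with a sieve. In general, though, there are too many resonances to list. We show that they lie in a lattice of small rank, find this lattice, and sum over it without listing its points.

Several ingredients have precedents. \citet{dolgopyat2023} describe resonances by lattices in their study of limit laws, and \citet{diakonikolas2016} use the concentration of multinomial characteristic functions algorithmically. Our rank bound is in the spirit of inverse Littlewood--Offord theory~\citep{tao2009}. Blockwise Taylor expansion of exponential sums is used for the zeta function~\citep{hiary2011}. Polynomials can be summed over the lattice points of a polytope of fixed dimension~\citep{barvinok1994,deloera2006}, which suggests another route to the special case of a fixed number of outputs. Our lower bound adapts an idea from hardness proofs for the closest vector problem~\citep{bennett2017}.

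Sections 2 and 3 state the problem and define the effective dimension. Section 4 describes the accountant, Section 5 gives the upper and lower bounds, and Section 6 applies them. All proofs are in the appendices.

\paragraph{Our Contribution.}
\begin{itemize}
\item An accountant with strict error bounds for every finite mechanism, whose running time is exponential only in the effective dimension $d$ (Theorem~\ref{thm:upper}).
\item A reduction showing, for every output distribution, that exponential dependence on $d$ is unavoidable in the worst case over its neighbours, under Gap-ETH (Theorem~\ref{thm:lower}).
\item Polynomial time in $\log k$ and $\log(1/\eta)$ for fixed alphabets, and subpolynomial dependence on $1/\eta$ for large alphabets and for subsampled discrete Gaussian and binomial noise, in the ranges given in Section~\ref{sec:examples}.
\end{itemize}

\section{Differential Privacy}

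We write $X\sim Y$ for neighbouring data sets, $\log$ for the binary logarithm and $\ln$ for the natural one.

\begin{defn}
A mechanism $\mathcal M$ is $(\veps,\delta)$-DP if $\PP(\mathcal M(X)\in E)\le \ee^{\veps}\,\PP(\mathcal M(Y)\in E)+\delta$ for all $X\sim Y$ and all events $E$. The least such $\delta$ is the tight value $\delta(\veps)$.
\end{defn}

Let $P$ and $Q$ be the laws of $\mathcal M(X)$ and $\mathcal M(Y)$ on a finite set. For $k$ independent calls put
\[
\delta_{X/Y}(\veps)=\sum\nolimits_y\big(P^{\otimes k}(y)-\ee^\veps Q^{\otimes k}(y)\big)_+ .
\]
The tight value is the maximum of $\delta_{X/Y}(\veps)$ over ordered pairs of neighbours. If $(P,Q)$ is a dominating pair, the same quantity bounds adaptive composition~\citep[Thm.~10]{zhu2022}. Like \citet{koskela2021}, we take the pair as given.

The \emph{accounting problem} has as input rational $P$, $Q$ and $\veps\ge0$ and an integer $k$, all in binary and of total length $\ell$, together with an accuracy $\eta=2^{-b}$. The output is a number $\widetilde\delta$ with $|\widetilde\delta-\delta_{X/Y}(\veps)|\le\eta$. Thus $\widetilde\delta\pm\eta$ are strict bounds at exactly the given $\veps$. Time is counted in bit operations.

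\section{Privacy Loss Distribution}

\subsection{Tight Bounds for Compositions}

Let $\delta_\infty$ be the $P$-probability of the outputs at which $Q$ vanishes. We may assume $\delta_\infty<1$. Number the outputs at which both laws are positive by $0,\dots,m-1$, and put
\[
p_j=\frac{P(j)}{1-\delta_\infty},\qquad s_j=\ln\frac{P(j)}{Q(j)},\qquad \lambda_j=kp_j .
\]
Then $m\le\ell$ and $|s_j|\le\ell$. Let $(N_j)$ be multinomial with parameters $k$ and $p$, so that $\lambda_j$ is the expected count of output $j$. With $S=\sum_jN_js_j$ we have~\citep{sommer2019,koskela2021}
\begin{equation}\label{eq:delta}
\delta_{X/Y}(\veps)=1-(1-\delta_\infty)^k\big(1-H(\veps)\big),\qquad H(\veps)=\mathbb E\big[(1-\ee^{\veps-S})_+\big].
\end{equation}
The function inside the expectation is $1$-Lipschitz in $S$ and in $\veps$.

\subsection{The Effective Dimension}

Let $\beta=b+\lceil\log(k\ell)\rceil+C_0$, where $C_0$ is a sufficiently large absolute integer constant.

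\begin{defn}\label{def:d}
The \emph{weight} of output $j$ is $w_j=\log\beta+|\log\lambda_j|$. The \emph{effective dimension} is
\[
d=d(p,k,\beta)=\max\Big\{|J| \;:\; |J|\le k,\ \sum\nolimits_{j\in J}w_j\le\beta\Big\}.
\]
\end{defn}

It is computed by sorting, does not depend on the losses $s_j$, and is at most $\min\{m,\beta/\log\beta\}$. Informally, about $w_j$ bits of accuracy are needed to see that $N_j$ is an integer. If $\lambda_j$ is small the output seldom appears, and if $\lambda_j$ is large its count is nearly continuous.

If $d<k$, any $d+1$ outputs have total weight above $\beta$. Hence, for every integer $A\ge1$,
\begin{equation}\label{eq:doubling}
\sum\nolimits_{j\in J}w_j\le A\beta\quad\Longrightarrow\quad |J|<A(d+1).
\end{equation}

\subsection{Example: Uniform Outputs}

Let $p$ be uniform on $m\le\sqrt k$ outputs and let $\beta\le k$. All weights are $\Theta(\log k)$, so $d+1=\Theta(\min\{m,\beta/\log k\})$. At a given high accuracy, more compositions give a \emph{smaller} effective dimension.

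\section{Lattice Fourier Accountant}\label{sec:alg}

In Sections 4.1--4.3 we evaluate $H(\veps)$ for an arbitrary probability vector $p$ and real $s_j$ and $\veps$. We assume $s_0=0$, which is achieved by shifting the losses and $\veps$. We also assume that $k$, $|s_j|$ and $|S-\veps|$ are at most $2^\beta$.

\subsection{Frequency Bands}

Write $\ex(x)=\ee^{2\pi\ii x}$ and
\[
\varphi(\tau)=\sum\nolimits_jp_j\,\ex(\tau s_j),\qquad I(\tau)=\frac{\ex(-\tau\veps)\,\varphi(\tau)^k}{\tau(1+2\pi\ii\tau)} .
\]
Let $\chi(y)=1/(1+y^{2\beta})$, $\psi(y)=\chi(y)-\chi(2y)$ and $h=2^{-6\beta}$. For $T$ in $\mathcal T=\{2^i: i\in\Z,\ |i|\le3\beta\}$ define
\[
F_T=h\sum_{\tau\in h\Z\,\cap\,[T/4,\,2T]}\psi(\tau/T)\,I(\tau).
\]

\begin{lem}\label{lem:bands}
$H(\veps)=\frac12+\frac1\pi\sum_{T\in\mathcal T}\operatorname{Im}F_T+O(\beta2^{-2\beta})$.
\end{lem}

There are only $O(\beta)$ bands, but each has exponentially many terms.

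\subsection{The Lattice of Resonances}

Fix $T$. For $x=(\nu,z_1,\dots,z_{m-1})\in\mathbb R^m$ put $z_0=0$ and
\[
\tau(x)=h\nu,\qquad v_j(x)=\tau(x)s_j-z_j,\qquad \bar v(x)=\sum\nolimits_jp_jv_j(x).
\]
We use the Euclidean norm
\begin{equation}\label{eq:norm}
\|x\|^2=(\tau/T)^2+\sum\nolimits_j\lambda_j(v_j-\bar v)^2 .
\end{equation}
The frequencies that matter correspond to short integer vectors.

\begin{lem}\label{lem:short}
\emph{(i)} If $|\varphi(\tau)|^k\ge2^{-2\beta}$, there are integers $z_j$, with $z_0=0$, and a real $\alpha$ such that $\sum_j\lambda_j(\tau s_j-z_j-\alpha)^2\le\beta/5$. If also $\tau\in h\Z\cap[0,2T]$, then $\tau=\tau(x)$ for some $x\in\Z^m$ with $\|x\|\le\sqrt\beta$.

\emph{(ii)} If all $\lambda_j\ge\beta^9$, then $x\mapsto\tau(x)$ is injective on the integer vectors of norm at most $\sqrt\beta+2$.
\end{lem}

Let $b_1,\dots,b_r$ be a lattice basis with Gram--Schmidt vectors $b_i^*$. It is \emph{HKZ-reduced} if its Gram--Schmidt coefficients are at most $1/2$ in modulus and each $b_i^*$ is a shortest nonzero vector of the lattice projected orthogonally to $b_1,\dots,b_{i-1}$. Such a basis can be computed from a rational Gram matrix in time $r^{O(r)}$ times a polynomial in the bit length~\citep{kannan1987}. It satisfies~\citep{lagarias1990}
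\begin{equation}\label{eq:defect}
\prod\nolimits_i\|b_i\|\le r^r\prod\nolimits_i\|b_i^*\| .
\end{equation}
The next lemma is the main step. However large $m$ is, the short vectors span few dimensions.

\begin{lem}\label{lem:rank}
Suppose that the $p_j$ and $s_j$ are rational, of bit length $\poly(\ell,\beta)$, and that all $\lambda_j\ge\beta^9$. Let $D$ be the largest size of a set $J$ with $\sum_{j\in J}\log\lambda_j\le64\beta$. In time $\poly(\ell)\,\beta^{O(D+1)}$ one can compute an HKZ-reduced basis of a lattice $\mathcal L\subset\Z^m$ of rank at most $D+2$ that contains every integer vector of norm at most $\sqrt\beta$.
\end{lem}

\subsection{Summation over Boxes}

The lattice may still have exponentially many short vectors. We cut it into boxes of small diameter along the reduced basis. On each box the summand is close to a polynomial times a linear phase, so its sum reduces to one-dimensional sums.

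\begin{lem}\label{lem:boxes}
Under the assumptions of Lemma~\ref{lem:rank}, $F_T$ can be computed to error $O(2^{-2\beta})$ in time $\poly(\ell)\,\beta^{O(D+1)}$. Hence $H(\veps)$ can be computed to error $2^{-\beta}$ within the same time bound.
\end{lem}

\subsection{Infrequent Outputs}

We return to a general mechanism. Let $m_0$ be the number of outputs with $\lambda_j<1$, and put $M=(1+m_0)\beta$. Set $\kappa=\beta^{10}$ if $k\ge\beta^{13}$, and $\kappa=\beta^{13}$ otherwise. Call output $j$ \emph{rare} if $\lambda_j<M^{-2}$, \emph{common} if $\lambda_j>\kappa$, and \emph{critical} otherwise. We condition on the counts of all outputs that are not common.

\begin{lem}\label{lem:list}
Suppose $d<k$ and at most $d$ outputs are critical. List the vectors of rare and critical counts in which each critical count is at most $6\kappa$ and $\prod_{j\ \mathrm{rare}}\lambda_j^{N_j}\ge2^{-2\beta}$. The list has $M^{O(d+1)}$ entries, can be generated in time $\poly(\ell)M^{O(d+1)}$, and has probability at least $1-3\cdot2^{-\beta}$.
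\end{lem}

\begin{algorithm}[ht]
\caption{Lattice Fourier Accountant}\label{alg:main}
\begin{algorithmic}
\STATE Input: $P$, $Q$, $k$, $\veps$ and $b$.
\STATE Compute $p$, $\beta$ and $d$. Round the losses to multiples of $2^{-2\beta}$.
\IF{$\veps>k\ell$}
\STATE Set $H(\veps)=0$.
\ELSIF{$d=k$}
\STATE Evaluate $H(\veps)$ by summing over all $m^k$ output sequences.
\ELSIF{more than $d$ outputs are critical}
\STATE Evaluate $H(\veps)$ by FFT on a grid containing the whole support of $S$.
\ELSE
\STATE For each vector of Lemma~\ref{lem:list} with positive probability, evaluate the conditional value of $H(\veps)$ by Lemma~\ref{lem:boxes}, or directly if no output is common. Add these values, weighted by their probabilities.
\ENDIF
\STATE Return $\widetilde\delta$ from \eqref{eq:delta}.
\end{algorithmic}
\end{algorithm}

\section{Error and Complexity Analysis}

\subsection{Upper Bound}

\begin{thm}\label{thm:upper}
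For every input, Algorithm~\ref{alg:main} returns $\widetilde\delta$ with $|\widetilde\delta-\delta_{X/Y}(\veps)|\le2^{-b}$ in time
\[
\poly(\ell)\cdot\big((1+m_0)\,\beta\big)^{O(d+1)} .
\]
The algorithm is deterministic and all implied constants are absolute.
\end{thm}

At $\veps=0$ the algorithm computes the total variation distance between $P^{\otimes k}$ and $Q^{\otimes k}$.

\subsection{Lower Bound}

In the problem $\mathrm{GapSAT}(\gamma,K)$ we are given a 3-CNF formula in $n$ variables, each occurring at most $K$ times. We must distinguish satisfiable formulas from those in which every assignment violates at least $\gamma n$ clauses. For suitable constants this is NP-hard~\citep{arora1998,papadimitriou1991}. The Gap Exponential Time Hypothesis (Gap-ETH)~\citep{dinur2016,manurangsi2017}, in its bounded-occurrence form, says that for some $\gamma>0$ and $K$ it cannot be solved in time $2^{o(n)}$.

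In the following reduction the distribution $p$ and the number $k$ are arbitrary. Only the neighbouring distribution and $\veps$ are constructed.

\begin{thm}\label{thm:lower}
For all $\gamma>0$ and $K$ there are $c,C>0$ with the following property. Let $p$ be any positive rational probability vector, let $k\ge1$, and let $\beta\ge\log k+C_0$ be an integer. Given an instance of $\mathrm{GapSAT}(\gamma,K)$ with $n\le c\,d(p,k,\beta)$ variables, one can construct a rational distribution $Q$ and rationals $\veps_1,\veps_2,\veps_3>0$ such that the values $\delta_{X/Y}(\veps_i)$ for $k$ compositions of the pair $(p,Q)$, known to error $2^{-C\beta}$, decide the instance. The construction and the decision take time polynomial in $\beta$ and the input length.
\end{thm}

\begin{cor}\label{cor:eth}
Under Gap-ETH the accounting problem cannot be solved in time $2^{o(d)}\poly(\ell,b)$. This holds even if $P$ is uniform on $m$ outputs and $k=2^m$.
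\end{cor}

When $\log\ell=O(\beta)$, raising the accuracy to $C\beta$ bits leaves the effective dimension $O(d+1)$, by \eqref{eq:doubling}. The exponents in the two theorems therefore differ by a factor $O(\log((1+m_0)\beta))$.

\section{Examples}\label{sec:examples}

\subsection{The Exponential Mechanism and Other Fixed Alphabets}

Since $d\le m$ and $m_0\le m$, Theorem~\ref{thm:upper} gives the following.

\begin{cor}
For every fixed $m$, the accounting problem is solvable in time polynomial in $\log k$, $\log(1/\eta)$ and the bit length of $P$, $Q$ and $\veps$.
\end{cor}

This covers randomised response and the exponential mechanism with a fixed number of candidates, and the binomial mechanism with a fixed number of trials, at every subsampling ratio. No arithmetic condition on the losses is needed.

\subsection{Large Alphabets}

If every $\lambda_j\ge\lambda\ge2$, then $m_0=0$ and $d\le\beta/\log\lambda$.

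\begin{cor}
If $kp_j\ge\lambda\ge2$ for all $j$, the running time is
\[
\poly(\ell,b)\cdot(2k\ell/\eta)^{O(\log\beta/\log\lambda)} .
\]
In particular, fix $0<c<1\le C$, and let $p_j\ge k^{c-1}$ and $\ell\le k^C$. Then error $k^{-C}$ takes time $\poly(\ell)(\log k)^{O(C/c)}$, where the degree of the polynomial is absolute.
\end{cor}

\subsection{The Subsampled Discrete Gaussian Mechanism}

Let $f_X$ and $f_Y$ be two integer shifts of a noise distribution $f$. Poisson subsampling with ratio $q$ leads to the pair $qf_X+(1-q)f_Y$ and $f_Y$.

\begin{lem}\label{lem:concave}
Suppose that $f$ is supported on an interval of integers, on which the second differences of $\ln f$ are at most $-1/\sigma^2$. Then $d=O(1+(\sigma^2\beta)^{1/3})$ for all $q$ and $k$ and both orders of the pair.
\end{lem}

The discrete Gaussian~\citep{canonne2020} satisfies this condition. To obtain a finite input, merge tail outputs of total $P$-probability at most $\eta/k$ into one output, and round all probabilities to relative error $\eta/k$. This changes \eqref{eq:delta} by $O(\eta)$ and preserves the bound on $d$. For fixed $\sigma$, $q$, $\veps$ and sensitivity, the running time is then $\exp(O(L^{1/3}\log L))$, where $L=\log(k/\eta)$.

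\subsection{The Binomial Mechanism}

Binomial noise with $n$ trials satisfies Lemma~\ref{lem:concave} with $\sigma^2=(n+2)/4$. For large $n$ this bound is weak, but the particular form of the losses then rules out all resonances in the relevant range.

\begin{thm}\label{thm:binomial}
Fix $C\ge1$. Consider $k$ compositions of the scalar mechanism with $\mathrm{Bin}(n,\frac12)$ noise, sensitivity one and subsampling ratio $q\in(0,1]$. Suppose $n\le k^{1/10}$ and that $q$ and $\veps$ have $O(\log k)$ bits. Then $\delta_{X/Y}(\veps)$ and $\delta_{Y/X}(\veps)$ can be computed to error $k^{-C}$ in time $\poly(n)\,k^{o(1)}$. The degree of the polynomial does not depend on $C$.
\end{thm}

\section{Conclusions}

The cost of accurate accounting for a repeated discrete-valued mechanism is controlled by the outputs that are neither very rare nor very frequent. When there are few of them, the fixed power of $1/\eta$ paid by grid methods can be avoided. When there are many, the problem is hard in the worst case.

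The results are asymptotic. We have not optimised the constants or implemented the algorithm, and we do not claim a speed-up at everyday accuracies. The lower bound concerns the one-sided quantity $\delta_{X/Y}$ with worst-case losses. It remains open to remove the logarithmic gap in the exponent, and to treat the binomial mechanism when $n$ is large compared with $k$.

\appendix

\section{Proofs for the Results of Section 4}

Throughout, $\beta\ge C_0$ is large. We use the Chernoff bound in the form $\PP(N_j\ge t)\le2^{-t}$ for $t\ge6\lambda_j$.

\subsection{Frequency Bands: Lemma~\ref{lem:bands}}

Let $W$ be a standard exponential variable independent of $S$. Then $H(\veps)=\PP(S-W>\veps)$, and $\tau I(\tau)=\mathbb E\,\ex(\tau(S-W-\veps))$. The inversion formula of \citet{gilpelaez1951} gives
\[
H(\veps)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}I(\tau)\dd\tau .
\]
We have $|\operatorname{Im}I|\le2\pi(2^\beta+1)$ and $|I|\le\min\{\tau^{-1},\tau^{-2}\}$. So the integral of $|\operatorname{Im}I|$ is $O(2^{-2\beta})$ outside $[2^{-3\beta},2^{3\beta-1}]$ and $O(\beta)$ inside. The sum
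\[
\sum\nolimits_{T\in\mathcal T}\psi(\tau/T)=\chi(2^{-3\beta}\tau)-\chi(2^{3\beta+1}\tau)
\]
lies in $[0,1]$ and is within $2^{1-2\beta}$ of one on that interval. Inserting it into the integral therefore costs $O(\beta2^{-2\beta})$. Since
\begin{equation}\label{eq:psi}
0\le\psi(y)\le\min\{(2y)^{2\beta},y^{-2\beta}\},
\end{equation}
restricting the term for $T$ to $[T/4,2T]$ costs $O(2^{-2\beta})$. On this band $\psi(\tau/T)I(\tau)$ is $O(1/T)$ and its derivative is $O(2^\beta/T+\beta/T^2)$. The Riemann sum thus has error $O(h(2^\beta+\beta/T))=O(2^{-2\beta})$. \qed

\subsection{Short Vectors: Lemma~\ref{lem:short}}

(i) Write $\varphi(\tau)=|\varphi(\tau)|\,\ex(\alpha)$ with $|\alpha|\le\frac12$. Choose integers $z_j$, with $z_0=0$, so that $y_j=\tau s_j-z_j-\alpha$ lies in $[-\frac12,\frac12]$. Then
\[
8\sum\nolimits_j\lambda_jy_j^2\le\sum\nolimits_j\lambda_j(1-\cos2\pi y_j)=k(1-|\varphi(\tau)|)\le2\beta\ln2 .
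\]
This is the first claim. The mean $\bar v$ minimises the sum of squares over $\alpha$, so $\|x\|^2\le4+\beta/5\le\beta$.

(ii) The difference of two such vectors with equal $\tau$ has the form $(0,z)$ and norm at most $2\sqrt\beta+4$. Every $z_j$, including $z_0=0$, is then within $(2\sqrt\beta+4)\beta^{-9/2}<\frac12$ of one real number. Hence $z=0$. \qed

\subsection{The Rank Bound: Lemma~\ref{lem:rank}}

We add the outputs one at a time. On vectors $(\nu,z_1,\dots,z_j)$ use the norm
\[
\|x\|_j^2=(\tau/T)^2+\min_\alpha\sum\nolimits_{i=0}^j\lambda_i(v_i-\alpha)^2 .
\]
Its square is a rational positive definite quadratic form, and $\|\cdot\|_{m-1}$ is the norm \eqref{eq:norm}. Deleting the last coordinate does not increase the norm. Call an integer vector \emph{short} if its norm is at most $\sqrt\beta$. We construct lattices $\mathcal L_j\subset\Z^{j+1}$ of rank at most $D+2$ that contain all short vectors, starting from $\mathcal L_0=\Z$.

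The lattice $\mathcal L_{j-1}\times\Z$ contains all short vectors of $\Z^{j+1}$ and has rank at most $D+3$. Note that $D\le64\beta/(9\log\beta)$, so $D+3\le\beta$. Compute an HKZ-reduced basis of this lattice. Keep the longest initial segment $b_1,\dots,b_r$ in which all $\|b_i^*\|_j\le\sqrt\beta$, and let $\mathcal L_j$ be the lattice it generates. The segment is again HKZ-reduced. A vector of $\mathcal L_{j-1}\times\Z$ outside $\mathcal L_j$ has norm at least $\|b_{r+1}^*\|_j>\sqrt\beta$, so no short vector is lost. Also $\|b_i\|_j\le\sqrt{r\beta}\le\beta$.

It remains to show $r\le D+2$. We may assume $r\ge3$. Form the integer matrix with columns $b_1,\dots,b_r$, and call its rows $\boldsymbol\nu,\mathbf z_1,\dots,\mathbf z_j$. Let $\boldsymbol\alpha$ be the row of the minimisers $\alpha$ of the columns. The norm bound gives
\[
\mathbf z_i=(hs_i\boldsymbol\nu-\boldsymbol\alpha)+\mathbf u_i,\qquad |\mathbf u_i|_2\le\sqrt r\,\beta\lambda_i^{-1/2}\le\lambda_i^{-1/3}.
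\]
The entries of $\boldsymbol\nu$ are at most $\beta T/h\le\beta2^{9\beta}$ in modulus. Those of $\boldsymbol\alpha$ are at most one, because $v_0=0$. So $\boldsymbol\nu$ and all the rows $hs_i\boldsymbol\nu-\boldsymbol\alpha$ have length at most $2^{10\beta}$. These rows lie in a common plane.

Choose $r$ rows of the integer matrix with nonzero determinant, and expand the determinant multilinearly using the splitting above. Terms with three or more rows from the plane vanish. At most $r^2$ terms remain, and each contains rows $\mathbf u_i$ for a set $J$ of at least $r-2$ outputs. The determinant is a nonzero integer. By Hadamard's inequality, one of these sets satisfies
\[
1\le r^2\,2^{20\beta}\prod\nolimits_{i\in J}\lambda_i^{-1/3}.
\]
Thus $\sum_{i\in J}\log\lambda_i\le60\beta+6\log\beta\le64\beta$, and so $r-2\le|J|\le D$.

The retained vectors have entries of $O(\beta)$ bits, so bit lengths do not accumulate. There are fewer than $m$ reductions, each in rank at most $D+3\le\beta$. This gives the time bound. \qed

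\subsection{Summation over Boxes: Lemma~\ref{lem:boxes}}

Let $b_1,\dots,b_r$ be the basis of Lemma~\ref{lem:rank}. If $r=0$, then $F_T=O(2^{-2\beta})$ by Lemma~\ref{lem:short}(i). Otherwise put $\rho=1/(40\beta)$ and $n_i=\lceil\rho/(r\|b_i\|)\rceil$. Partition $\mathcal L$ into the boxes
\[
\Big\{x_0+\sum\nolimits_iy_ib_i \;:\; y_i\in\{0,\dots,n_i-1\}\Big\},\qquad x_0\in\sum\nolimits_in_ib_i\Z .
\]
Each point is within $\rho$ of the corner $x_0$ of its box. Select the boxes with $\|x_0\|\le\sqrt\beta+1$ and $\tau(x_0)\in[T/5,3T]$.

\paragraph{Number of boxes.}
Enumerate the coordinates of $x_0$ from the last to the first. Given the later coordinates, the $i$th has at most $1+2(\sqrt\beta+1)/(n_i\|b_i^*\|)$ possible values. Since $n_i\|b_i\|\ge\rho/r$, this is at most $\beta^{O(1)}\|b_i\|/\|b_i^*\|$. By \eqref{eq:defect}, all selected boxes are found in $\beta^{O(r)}$ steps.

\paragraph{The selected points suffice.}
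By Lemma~\ref{lem:short}(ii), the points of the selected boxes have distinct frequencies. These lie in $[T/8,4T]$, so there are at most $4T/h$ points. By Lemma~\ref{lem:short}(i), a grid frequency in $[T/4,2T]$ that is missed has $|\varphi|^k<2^{-2\beta}$. By \eqref{eq:psi}, an included frequency outside $[T/4,2T]$ has $\psi\le2^{-2\beta}$. Summing $h\psi(\tau/T)I(\tau)$ over the selected points therefore gives $F_T+O(2^{-2\beta})$.

\paragraph{Polynomial approximation.}
For integer $x$ we have $\ex(\tau s_j)=\ex(v_j)$. Hence $\psi(\tau/T)I(\tau)=\ex(\xi(x))\,G(x)$, where $\xi=k\bar v-\tau\veps$ is linear in $x$ and
\[
G(x)=\frac{\psi(\tau/T)}{\tau(1+2\pi\ii\tau)}\Big(\sum\nolimits_jp_j\,\ex(v_j-\bar v)\Big)^k .
\]
Let $u$ be a real vector of norm one, and put $u_j=v_j(u)-\bar v(u)$. Then
\begin{equation}\label{eq:unit}
|\tau(u)|\le T,\qquad |u_j|\le1,\qquad \sum\nolimits_jp_ju_j=0,\qquad \sum\nolimits_jp_ju_j^2\le1/k .
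\end{equation}
Consider $G(x_0+\zeta u)$ for complex $|\zeta|\le2\rho$. Here $|\tau-\tau(x_0)|\le\tau(x_0)/(4\beta)$. So $\tau^{2\beta}$ has positive real part, $|\psi|\le2$, and the first factor of $G$ is analytic and $O(1/T)$. Using $\ee^y\le1+y+y^2$ for $|y|\le1$, the sum in the second factor has modulus at most
\[
\sum\nolimits_jp_j\,\ee^{-2\pi u_j\operatorname{Im}\zeta}\le1+1/k .
\]
Thus $|G(x_0+\zeta u)|=O(1/T)$. By Cauchy's estimates, the Taylor polynomial of $G$ at $x_0$ of total degree less than $2\beta$ has error $O(2^{-2\beta}/T)$ on the box. Over all selected points, with the factor $h$, these errors add up to $O(2^{-2\beta})$.

\paragraph{Summation.}
In the coordinates $y$ the Taylor polynomial has at most $(2\beta)^r$ monomials. The sum over the box of $\ex(\xi(x))\prod_iy_i^{a_i}$ is $\ex(\xi(x_0))$ times a product of $r$ sums of the form $U_a(n)=\sum_{0\le y<n}y^a\ex(y\theta)$. Each is computed by doubling, using
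\[
U_a(n+n')=U_a(n)+\ex(n\theta)\sum\nolimits_{c\le a}\tbinom ac n^{a-c}\,U_c(n').
\]
Nonzero integer vectors have norm at least $h/T$, so $\log n_i=O(\beta)$.

The Taylor coefficients are obtained by truncated power series arithmetic in $m\beta^{O(r)}$ operations. For the $k$th power write the inner series as $c_0+V(y)$, with $|c_0|\le1$ and $V(0)=0$, and use $\sum_{i<2\beta}\binom kic_0^{k-i}V^i$. Phases are reduced modulo one. All intermediate numbers, and the reciprocals of all divisors, have modulus at most $2^{\poly(\beta)}$, and the computation has depth $\poly(\beta)$. So $\poly(\beta)$ working bits suffice. The claim about $H$ follows from Lemma~\ref{lem:bands}. \qed

\subsection{Infrequent Outputs: Lemma~\ref{lem:list}}

Some critical count exceeds $6\kappa$ with probability at most $d\,2^{-6\kappa}\le2^{-\beta}$. A given vector $(n_j)$ of rare counts has probability at most $\prod_j\lambda_j^{n_j}$. The omitted rare vectors therefore have total probability at most
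\[
2^{-\beta}\sum_{(n_j)}\prod_j\lambda_j^{n_j/2}\le2^{-\beta}(1-1/M)^{-m_0}\le2\cdot2^{-\beta}.
\]
A rare output has $w_j\le\frac32\log(1/\lambda_j)$. So the support of a listed rare vector has weight at most $3\beta$, and by \eqref{eq:doubling} it has fewer than $3(d+1)$ elements. The rare counts sum to at most $\beta$. Trying all such supports and counts, and all $(6\kappa+1)^d$ or fewer critical vectors, takes $M^{O(d+1)}$ trials. \qed

\section{Proof of Theorem~\ref{thm:upper}}

If $\veps>k\ell$ then $H(\veps)=0$. Otherwise $|S-\veps|\le2^\beta$. Rounding the losses changes $H$ by at most $k2^{-2\beta}\le2^{-\beta}$.

Suppose $d=k$. At most $k\le\beta$ outputs have $\lambda_j\ge1$, so $m\le m_0+\beta\le M$. There are at most $M^d$ output sequences.

Suppose $d<k$ and more than $d$ outputs are critical. Each critical output has weight at most $14\log M$, so $\beta<14(d+1)\log M$. The rounded $S$ lies on a grid of $2^{O(\beta)}$ points. The FFT method of \citet{koskela2021} on this whole grid has no truncation or periodisation error, and takes time $\poly(\ell)2^{O(\beta)}=\poly(\ell)M^{O(d+1)}$.

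In the remaining case Lemma~\ref{lem:list} applies. The counts in a listed vector sum to at most $6\kappa d+\beta=\poly(\beta)$, so its multinomial probability can be computed to $\poly(\beta)$ bits in polynomial time. If no output is common, the vector determines $S$.

Otherwise $k\ge\beta^{13}$ and $\kappa=\beta^{10}$. Given the vector, the common counts are multinomial with some number $k'$ of trials and probabilities $p_j/p_{\mathrm c}$, where $p_{\mathrm c}$ is the total common probability. Both $k-k'$ and $k-kp_{\mathrm c}$ are $O(\beta^{11})$. So the new expected counts $\lambda_j'$ lie in $[\lambda_j/2,2\lambda_j]$. In particular $\lambda'_j\ge\beta^9$ and $w_j\le2\log\lambda'_j$. After a shift of the losses and of $\veps$, Lemma~\ref{lem:boxes} applies, and $D<128(d+1)$ by \eqref{eq:doubling}.

The total time is $\poly(\ell)M^{O(d+1)}$. The total error is $O(2^{-\beta})$, which is at most $2^{-b}$ by the choice of $C_0$. \qed

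\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:eth}}

We encode the formula as an event about the output counts, turn this event into an atom of $S$, and read the atom from $\delta_{X/Y}$. Constants are chosen in the following order: a large $g\ge1$, a large $\Lambda$, and a small $c$. They and the implied constants may depend on $\gamma$ and $K$ unless stated otherwise.

\subsection{A Linear System}

Write a negated variable $x_i$ as $1-x_i$. For each clause with literals $l_1,l_2,l_3$, introduce two new unknowns $y,y'$ and the equation $l_1+l_2+l_3+y+y'=3$. There are $r=O(n)$ unknowns in all, which we call $x_1,\dots,x_r$. If the formula is satisfiable, the system has a solution in $\{0,1\}^r$.

Now take any integer solution, and obtain an assignment by replacing the values outside $\{0,1\}$ by zero. The equation of every violated clause contains an unknown outside $\{0,1\}$, and each unknown is in at most $K$ equations. So for a no-instance every integer solution has at least $\gamma'r$ coordinates outside $\{0,1\}$, for a constant $\gamma'>0$.

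\subsection{An Event About the Counts}

Take a set $J$ attaining $d$ in Definition~\ref{def:d}. At least half of its outputs have $\lambda_j\le\Lambda$ (Case 1), or at least half have $\lambda_j>\Lambda$ (Case 2). From that part take the $2r$ least probable outputs, call them \emph{active}, and arrange them in pairs $(i,i')$ for $1\le i\le r$. Their total weight is at most $\beta$. Their total probability $\vartheta$ is at most $4r/d$. Since $d\le k$, both $\vartheta$ and $r/k$ are as small as we wish when $c$ is small.

Let $\Po_\lambda$ be the Poisson mass function. The active counts take the values $(n_j)$ with probability
\[
R\prod_{j\ \mathrm{active}}\Po_{\lambda_j}(n_j),\qquad R=\frac{\Po_{(1-\vartheta)k}(k-\sum_jn_j)}{\Po_k(k)} .
\]
Put $\Delta=|\sum_j(n_j-\lambda_j)|$, and assume $\vartheta\le\frac12$ and $r\le k/16$. Stirling's formula gives, with absolute constants, $R=O(1)$ always and $R\ge\ee^{-O(r)}$ when $\Delta\le\sqrt{rk}$.

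\paragraph{Case 1.}
Let $\mathcal E$ be the event that $N_i+N_{i'}=1$ for all $i$ and that $x_i=N_i$ solves the system. On $\mathcal E$ the vector $x$ is binary, so $\PP(\mathcal E)=0$ for a no-instance. A binary solution gives counts with $\Delta\le2\Lambda r\le\sqrt{rk}$. Hence for a yes-instance
\[
\PP(\mathcal E)\ge\ee^{-O(r)}\prod_{j\ \mathrm{active}}\min\{1,\lambda_j\}\ge2^{-O(\beta)} .
\]

\paragraph{Case 2.}
Put $x_i=N_i-\lfloor\lambda_i\rfloor$ and $L_i=\lfloor g\sqrt{\lambda_{i'}}\rfloor$. Let $\mathcal E$ be the event that $x$ solves the system and
\[
N_{i'}=\lfloor\lambda_{i'}\rfloor+(2x_i-1)L_i\qquad\text{for all }i .
\]
Thus a binary $x_i$ puts $N_{i'}$ about $g$ standard deviations from its mean, and any other value puts it at least about $3g$ away.

Write $G_\lambda(t)=\sqrt\lambda\,\Po_\lambda(\lfloor\lambda\rfloor+t)$ and $L=\lfloor g\sqrt\lambda\rfloor$. By the local limit theorem we can choose $\Lambda\ge4$ such that, for $\lambda>\Lambda$, the numbers
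\[
G_\lambda(0),\quad G_\lambda(1),\quad \ee^{g^2/2}G_\lambda(\pm L),\quad \ee^{9g^2/2}G_\lambda(\pm3L)
\]
all lie in $[\frac13,\frac12]$. The sequence $G_\lambda$ is log-concave with maximum at zero. So $G_\lambda(yL)\le\frac12\ee^{-g^2|y|}$ for integers $|y|\ge3$, and the sum of these values over odd $|y|\ge3$ is at most $2\ee^{-3g^2}$.

Let $A=\ee^{-g^2r/2}\prod_{j\ \mathrm{active}}\lambda_j^{-1/2}$, so that $A\ge2^{-O(\beta)}$. A binary solution gives counts with
\[
\Delta\le2g\sum\nolimits_i\sqrt{\lambda_{i'}}\le2g\sqrt{r\vartheta k}\le\sqrt{rk}.
\]
Hence $\PP(\mathcal E)\ge A\,C_1^{-r}$ for a yes-instance, with $C_1$ absolute. For a no-instance, sum over the set $B$ of coordinates outside $\{0,1\}$:
\[
\PP(\mathcal E)\le O(1)\,A\sum_{|B|\ge\gamma'r}\big(2\ee^{-5g^2/2}\big)^{|B|}\le O(1)\,A\,3^r\ee^{-2g^2\gamma'r},
\]
again with an absolute constant. Choose $g$ so that this is at most $A\,C_1^{-r}/8$.

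In both cases we can now compute a threshold $\Theta\ge2^{-O(\beta)}$ such that $\PP(\mathcal E)\ge\Theta$ for yes-instances and $\PP(\mathcal E)\le\Theta/4$ for no-instances.

\subsection{One Equation}

The event $\mathcal E$ is given by integer affine equations $E_t(N)=0$, $t=1,2,\dots$. Each involves $O(1)$ active outputs, and each active output is in $O(1)$ equations. By the Chernoff bound, outside an event of probability $\Theta/4$ all active counts are at most $O(\beta)(1+\lambda_j)$. In that range $|E_t(N)|<B_t$ for computable integers $B_t$, where $\log B_t$ is at most a constant times the total weight of the outputs in $E_t$. Hence $\sum_t\log B_t=O(\beta)$. Define
\[
\Gamma(N)=\sum\nolimits_tB_1\cdots B_{t-1}E_t(N)=\sum\nolimits_ja_jN_j-a_* .
\]
The $a_j$ and $a_*$ are integers of $O(\beta)$ bits, and $a_j=0$ for inactive $j$. Output $1'$ is in exactly one equation, so $a_{1'}\ne0$. In the range above, reducing modulo $B_1,B_2,\dots$ in turn shows that $\Gamma=0$ if and only if all $E_t=0$. So $\PP(\Gamma=0)$ is at least $\Theta$ for yes-instances and at most $\Theta/2$ for no-instances.

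\subsection{The Neighbouring Distribution}

For $\theta=\pm1/\max_j|a_j|$ put
\[
Z(\theta)=\sum\nolimits_jp_j\ee^{-\theta a_j},\qquad Q(j)=\frac{p_j\ee^{-\theta a_j}}{Z(\theta)},\qquad \veps_*(\theta)=\theta a_*+k\ln Z(\theta).
\]
Then $S=\veps_*+\theta\Gamma(N)$. The inactive outputs have probability at least $\frac12$, so
\[
Z(\theta)Z(-\theta)=\sum\nolimits_{i,j}p_ip_j\cosh\big(\theta(a_i-a_j)\big)\ge1+p_{1'}\theta^2/2 .
\]
Thus $\veps_*(\theta)+\veps_*(-\theta)\ge\lambda_{1'}\theta^2/4$, and we can choose the sign so that $\veps_*\ge2^{-O(\beta)}$. Let $u=\min\{|\theta|,\veps_*\}/4$. The three numbers
\[
\veps_1=\veps_*+\ln(1-u),\qquad \veps_2=\veps_*,\qquad \veps_3=\veps_*+\ln(1+u)
\]
are positive, and $\veps_*$ is the only possible atom of $S$ in $[\veps_1,\veps_3]$. Every other atom contributes to \eqref{eq:delta} an affine function of $\ee^\veps$ on this interval. Therefore
\[
\delta_{X/Y}(\veps_1)-2\delta_{X/Y}(\veps_2)+\delta_{X/Y}(\veps_3)=u\,\PP(\Gamma=0).
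\]
Since $u\Theta\ge2^{-O(\beta)}$, accuracy $2^{-C\beta}$ decides the instance when $C$ is large. Finally, replace the $\veps_i$ and the numbers $\ee^{-\theta a_j}\in[\ee^{-1},\ee]$ by rationals accurate to $(C+2)\beta$ bits, and renormalise $Q$. By the Lipschitz property and $k\le2^\beta$, each value changes by less than $2^{-C\beta}$. This proves Theorem~\ref{thm:lower}. \qed

For Corollary~\ref{cor:eth}, take $p$ uniform on $m=\lceil n/c\rceil$ outputs, $k=2^m$ and $\beta=3m^2$. For large $m$ all weights are at most $3m$, so $d(p,k,\beta)=m$. The three accounting instances have $\ell$ and $b$ polynomial in $n$, and effective dimension at most $m=O(n)$. An accountant with the stated running time would solve GapSAT in time $2^{o(n)}$. \qed

\section{Proofs for the Results of Section 6}

\subsection{Log-Concave Noise: Lemma~\ref{lem:concave}}

A sequence with second differences at most $-1/\sigma^2$ consists of at most two monotone pieces. Over $i$ steps of one piece it changes by at least $i(i-1)/(2\sigma^2)$. So $O(1+\sigma\sqrt w)$ of its values lie in any interval of length $w$.

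Each $\lambda_j$ is within a factor two of the larger of two fixed multiples of $f_X(j)$ and $f_Y(j)$. Hence $O(1+\sigma\sqrt w)$ outputs have weight at most $w$, for $w\ge1$. Suppose $d\ge1$. At least half of the outputs in a set attaining $d$ have weight at most $2\beta/d$. Thus $d=O(1+\sigma\sqrt{\beta/d})$, which gives the claim. \qed

For binomial noise the second difference at $x$ is
\[
\ln\frac{x}{x+1}+\ln\frac{n-x}{n-x+1}\le-\frac1{x+1}-\frac1{n-x+1}\le-\frac4{n+2}.
\]

\subsection{The Binomial Mechanism: Theorem~\ref{thm:binomial}}

Here $\ell=\poly(n,\log k)$ and $\beta=\Theta(\log k)$, and we may assume that $k$ is large. If $n\le\beta^{3/2}$, then $d=O(\beta^{5/6})$ by Lemma~\ref{lem:concave}. Theorem~\ref{thm:upper} then gives time $\beta^{O(\beta^{5/6})}=k^{o(1)}$. From now on let $n>\beta^{3/2}$, and put $N=n+1$.

\paragraph{Differences of the losses.}
Up to a sign depending on the order of the pair, the loss at output $x$ is
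\[
F(x)=\ln\big((1-q)(N-x)+qx\big)-\ln(N-x).
\]
Its derivatives are $F^{(r)}(x)=(r-1)!\,(y^r-u^r)$, where
\[
y=\frac1{N-x},\qquad u=\frac{1-2q}{(1-q)(N-x)+qx}.
\]
For $x\in[N/2,3N/4]$ we have $|u|\le y$, $y\in[2/N,4/N]$ and $y-u\in[q/N,16q/N]$. For odd $r$, the ratio $(y^r-u^r)/(y-u)$ lies between $y^{r-1}/2$ and $ry^{r-1}$. Let $V_r$ be the $r$th forward difference of $F$ at $x_0=\lceil N/2\rceil$. By the mean value theorem for differences,
\begin{equation}\label{eq:V}
V_r=q\,(r-1)!\,N^{-r}\,\ee^{O(r)}\qquad\text{for odd }r\le\beta,
\end{equation}
where the exponent $O(r)$ may have either sign.

\paragraph{No resonances.}
Let $0<\tau\le2^{3\beta+1}$ and $|\varphi(\tau)|^k\ge2^{-2\beta}$. Let $r$ be the least odd number with $\tau V_r\le\frac12$. Since $\beta\le n^{2/3}$, \eqref{eq:V} gives $V_r\le O(n^{-1/3})^r$. So $r$ exists and is $O(1+\beta/\log n)=o(\log k)$. In particular $\ee^{O(r)}=k^{o(1)}$.

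The outputs $x_0,\dots,x_0+r$ have $\lambda_j\ge kn^{-1/2}\ee^{-O(r)}$, in both orders of the pair. Take the $r$th difference of the numbers $\tau s_j-z_j-\alpha$ from Lemma~\ref{lem:short}(i). This bounds the distance of $\tau V_r$ from $\Z$. As $0<\tau V_r\le\frac12$, we get
\begin{equation}\label{eq:small}
\tau V_r\le\ee^{O(r)}\,n^{1/4}\sqrt{\beta/k}.
\end{equation}
If $r\ge3$, then $\tau V_{r-2}>\frac12$, and \eqref{eq:V} gives $\tau V_r\ge n^{-2}k^{-o(1)}$. This contradicts \eqref{eq:small}, because $n\le k^{1/10}$. Hence $r=1$, and $\tau\le\tau_0$ for a computable $\tau_0=O(n^{5/4}\sqrt{\beta/k}\,/q)$.

\paragraph{Evaluation.}
It follows that $F_T=O(2^{-2\beta})$ for $T>4\tau_0$. The finite losses lie in an interval of length $\omega=O(q\ell)$. For $T\le4\tau_0$, use the vectors $x=(\nu,0,\dots,0)$. Cut the grid frequencies of the band into intervals of length at most $\rho/(1/T+\omega\sqrt k)$, with $\rho$ as in the proof of Lemma~\ref{lem:boxes}. A vector $u$ of this form with $|\tau(u)|=1/(1/T+\omega\sqrt k)$ satisfies \eqref{eq:unit}. So the polynomial approximation and the summation in that proof apply to each interval, with no lower bound on the $\lambda_j$. The number of intervals is $O(\beta(1+\tau_0\omega\sqrt k))=\poly(n,\log k)$. Lemma~\ref{lem:bands} and \eqref{eq:delta} complete the proof. \qed

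\end{document}
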